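# Cancelling the attitude–translation coupling of thrusting spacecraft by steering: an angular-momentum criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

When two spacecraft fly the same body-frame inputs, an attitude offset between them becomes a translational error through the coupling blocks of the $\mathrm{SE}_2(3)$ state transition matrix. We ask whether the reference thrust can be steered so that these blocks vanish. We assume point-mass gravity, elliptic end states and any positive thrust limit, and leave flight time and reference propellant free. The coupling can be cancelled if and only if the end states have the same orbital angular momentum vector, and it can then be cancelled to any finite order. Otherwise the attitude gains of the linearized two-impulse planner obey an exact sum rule, which puts a positive floor under the correction cost. For noncollinear end positions we determine this floor exactly, in closed form for coplanar transfers. The constructions rest on a realization theorem: thrust alone produces every symplectic transition matrix, with any compatible tensors up to a given order. If the apogee is unrestricted, the obstruction constrains sensitivity but not accuracy. The nonlinear miss can then be made arbitrarily small over a fixed small ball of attitude errors, while its derivative must grow at a reciprocal rate that is sharp up to a constant.

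## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_{\max}$ | thrust-acceleration limit |
| $B$ | velocity input matrix $[\,0\ \ I\,]^\top\in\mathbb R^{6\times3}$ |
| $\mathcal C$ | worst-case two-impulse cost per radian of attitude error |
| $E(\psi)$ | nonlinear terminal miss in position and velocity |
| $F,\ M$ | flow map of an arc and its $6\times6$ transition matrix |
| $\mathcal G_k$ | group of symplectic $k$-jets |
| $h,\ \Delta h$ | specific angular momentum and its change over the arc |
| $K$ | $6\times3$ attitude–translation coupling block |
| $\mathcal P_j$ | homogeneous polynomials of degree $j$ on $\mathbb R^6$ |
| $Q,\ \psi,\ \theta$ | inertial attitude offset, its rotation vector, and $\lVert\psi\rVert$ |
| $\mathcal U$ | admissible region of elliptic states |
| $W_0,\ W_1$ | attitude gains of the departure and arrival impulses |
| $x_0,\ x_1$ | initial and final reference states, $x_j=(p_j,v_j)$ |
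| $Z(x)$ | generator of rotations at $x$ |
| $\varepsilon,\ \Lambda$ | largest miss and largest sensitivity over a ball of offsets |
| $\sigma$ | symplectic form on $\mathbb R^6$ |

## 1. Introduction

A thrusting vehicle whose attitude is offset pushes in the wrong direction for as long as it thrusts. Condie, Woodbury and Goppert [1] recently isolated this effect for a chief and a deputy that share their body-frame inputs. In log coordinates on $\mathrm{SE}_2(3)$ it occupies two blocks, $\Phi_{pR}$ and $\Phi_{vR}$, of the state transition matrix. These blocks vanish on a coasting arc and can dominate the terminal error on a thrusting one. The planner of [1] compensates for them with two impulses, which requires propellant and knowledge of the offset. The reference arc is taken as given.

Choosing the arc so as to reduce its sensitivity is the subject of desensitized optimal control [2,3], where particular missions are optimized numerically. In magnetic resonance, composite pulses cancel certain systematic errors to arbitrary order [4], although Khaneja and Li [5] showed that an unknown phase of the control field destroys ensemble controllability. In astrodynamics, Scheeres and co-workers [6,7] derived limits on the propagation of orbit uncertainty from symplectic invariants. Our lower bounds apply the same classical invariants to a surface generated by attitude offsets.

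A second body of work concerns what thrust can reach. Arbitrarily weak thrust joins any two elliptic states, even under a perigee constraint [8], but that result controls the state and not its transition matrix. Rifford and Ruggiero [9] obtain small changes of a linearized return map by perturbing the potential itself. Kazandjian, Pozzoli and Sigalotti [10] approximate every Hamiltonian diffeomorphism in arbitrarily short time, using unbounded controls that include a Gaussian potential. A common thrust is a much weaker input: it is bounded and spatially uniform, and it drops out of the relative equations of motion.

This paper asks whether, between given end states, the chief can steer so that the coupling vanishes, and how much must remain if it cannot. We know of no earlier treatment of this question. Throughout, gravity is that of a point mass, the inputs are matched, the end states are elliptic, and flight time and reference propellant are free. There are four results.

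1. *A sum rule* (Theorem 1). The attitude gains of the linearized two-impulse planner satisfy a linear identity whose right side is the change $\Delta h$ in angular momentum. It bounds the correction cost from below on every arc where the planner is defined.

2. *Exact realization* (Theorem 2). Under any positive thrust limit, every finite jet of a symplectic map is produced by some arc between the given end states. This extends low-thrust controllability from the state to its transition matrix and tensors.

3. *The cancellation criterion and the sharp floor* (Theorems 3 and 4). The coupling can be cancelled, to first or to any finite order, exactly when $\Delta h=0$. For noncollinear end positions the sum rule determines the infimum of the correction cost. If the transfer is also coplanar, that infimum per radian is
$$\frac{2\|\Delta h\|}{\|p_0+p_1\|+\|p_0-p_1\|}.$$

4. *Finite attitude errors* (Theorems 5 and 6). If the apogee is unrestricted, the miss can be made uniformly small on a fixed small ball of offsets even when $\Delta h\ne0$. The sensitivity must then grow as the reciprocal of the miss, and the construction attains this rate up to an absolute constant.

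Section 2 fixes notation. Sections 3–6 prove the four results in order, Section 7 works two examples, and Section 8 concludes. Three lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Reference Arcs and Flow Maps

Let $x=(p,v)$ be the inertial position and velocity. Put $h(x)=p\times v$, $U(p)=-\mu/\|p\|$ and $g=-\nabla U$. An *arc* from $x_0$ to $x_1$ is a solution $\bar x$ of
$$\dot p=v,\qquad \dot v=g(p)+u(t),\qquad 0\le t\le T, \tag{1}$$
with piecewise continuous $u$, $\bar x(0)=x_0$ and $\bar x(T)=x_1$. It is a *loop* if $x_1=x_0$. We write $\Delta h=h(x_1)-h(x_0)$.

Fix $a_{\max}>0$ and $0<r_{\min}<r_{\max}\le\infty$. Let $\mathcal U$ be the set of states whose osculating orbit is an ellipse or circle with perigee radius above $r_{\min}$ and apogee radius below $r_{\max}$. This set is open and invariant under rotations and coasting. It is connected, since the pair of apsidal radii, the orientation and the anomaly each range over a connected set. An arc is *admissible* if $\|u(t)\|\le a_{\max}$ and $\bar x(t)\in\mathcal U$ for all $t$. We always take $x_0,x_1\in\mathcal U$.

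Applying the same $u(t)$ to neighboring initial states defines the *flow map* $F$ of the arc, with $F(x_0)=x_1$ and transition matrix $M=DF(x_0)$. System (1) has Hamiltonian $\frac12\|v\|^2+U(p)-u\cdot p$. Hence $F$ is real analytic and preserves
$$\sigma\bigl((p,v),(p',v')\bigr)=p\cdot v'-v\cdot p'.$$
The *centered map* of the arc is $y\mapsto F(x_0+y)-x_1$. Centered maps compose when arcs are concatenated.

### 2.2. Matched Control and the Coupling Block

As in [1], the chief has attitude $\bar R$, body acceleration $\bar a$ and body rate $\bar\omega$, so that $u=\bar R\bar a$ and $\dot{\bar R}=\bar R[\bar\omega]_\times$. The deputy has attitude $R$ and the same body inputs. Differentiation shows that $Q=R\bar R^\top$ is constant, so the deputy's inertial thrust is $Qu(t)$. The same model describes one vehicle flying open loop with a misaligned inertial reference.

Write $Q=\mathrm{Exp}([\psi]_\times)$ and $\theta=\|\psi\|$. Rotations act on states by $Qx=(Qp,Qv)$, with generator
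$$Z(x)\psi=(\psi\times p,\ \psi\times v),\qquad Z_j:=Z(x_j).$$
The next statement is the usual consequence of rotational symmetry.

**Proposition 1 (Terminal state of the deputy).** *A deputy that starts at $x_0+y$ with offset $Q$ ends at $QF(Q^{-1}(x_0+y))$. To first order in $(y,\psi)$, its deviation from $x_1$ is $My+K\psi$, where*
$$K=Z_1-MZ_0. \tag{2}$$

*Proof.* Since $g(Qp)=Qg(p)$, rotating the deputy's trajectory by $Q^{-1}$ gives a solution of (1). This proves the first claim, and differentiation gives the second. ∎

To first order, the log coordinates of [1] are $(y,\psi)$ resolved in the chief's body frame. Thus $\Phi_{pR}=\bar R(T)^\top K_p\bar R(0)$ and $\Phi_{vR}=\bar R(T)^\top K_v\bar R(0)$, where $K_p$ and $K_v$ are the position and velocity rows of $K$. The nonlinear miss caused by the offset alone is
$$E(\psi)=QF(Q^{-1}x_0)-x_1,\qquad DE(0)=K. \tag{3}$$

### 2.3. Two-Impulse Gains

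Suppose that the position–velocity block $M_{pv}$ is invertible. To first order, the departure and arrival impulses of [1] are linear in $(y,\psi)$. Their attitude parts $W_0\psi$ and $W_1\psi$ are uniquely determined by $K+MBW_0+BW_1=0$. By (2), this condition reads
$$M(Z_0-BW_0)=Z_1+BW_1. \tag{4}$$
The worst-case correction cost per radian is
$$\mathcal C=\mathcal C(W_0,W_1):=\max_{\|\psi\|=1}\bigl(\|W_0\psi\|+\|W_1\psi\|\bigr).$$
An initial separation cannot lower the worst case. By convexity, for any fixed $y$, one of the offsets $\pm\psi$ costs at least $\|W_0\psi\|+\|W_1\psi\|$.

## 3. Angular-Momentum Sum Rule and Cost Bounds

For a $3\times3$ matrix $W$, put $W^\sharp=(\operatorname{tr}W)I-W$.

**Lemma 1 (Symplectic area of the rotation generators).** *Let $Y=Z(x)+BW$. For all $\psi,\chi\in\mathbb R^3$,*
$$\sigma(Y\psi,Y\chi)=\bigl(h(x)-W^\sharp p\bigr)\cdot(\psi\times\chi). \tag{5}$$

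*Proof.* The terms without $W$ are
$$(\psi\times p)\cdot(\chi\times v)-(\psi\times v)\cdot(\chi\times p)=(\psi\cdot p)(\chi\cdot v)-(\psi\cdot v)(\chi\cdot p)=h\cdot(\psi\times\chi).$$
No term is quadratic in $W$, because $\sigma$ vanishes on pairs of velocity increments. The identity $W\psi\times\chi+\psi\times W\chi=(W^\sharp)^\top(\psi\times\chi)$ turns the remaining terms into
$$(\psi\times p)\cdot W\chi-(\chi\times p)\cdot W\psi=-(W^\sharp p)\cdot(\psi\times\chi). \tag{6}$$
Adding the two contributions gives (5). ∎

**Theorem 1 (Sum rule and cost bounds).** *On any arc, $K=0$ implies $\Delta h=0$. If $M_{pv}$ is invertible, then*
$$W_0^\sharp p_0+W_1^\sharp p_1=\Delta h, \tag{7}$$
*and, with $r_+=\max(\|p_0\|,\|p_1\|)$,*
$$\mathcal C\ge\frac{\|\Delta h\|}{2r_+}. \tag{8}$$
*If in addition $p_0$ and $p_1$ are perpendicular to $\Delta h$, as they are when the end orbits are coplanar, then*
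$$\mathcal C\ge\mathcal C_\star:=\frac{2\|\Delta h\|}{\|p_0+p_1\|+\|p_0-p_1\|}. \tag{9}$$

*Proof.* *Sum rule.* If $K=0$, then $MZ_0=Z_1$. Since $M$ preserves $\sigma$, Lemma 1 with $W=0$ gives $h(x_0)=h(x_1)$. The same argument applied to (4) gives $h(x_0)+W_0^\sharp p_0=h(x_1)-W_1^\sharp p_1$, which is (7).

*General bound.* Assume $\Delta h\ne0$ and put $e=\Delta h/\|\Delta h\|$. Choose orthonormal $\psi,\chi$ with $\psi\times\chi=e$. By (6) and (7),
$$\|\Delta h\|=\sum_{j=0,1}\bigl[(\chi\times p_j)\cdot W_j\psi-(\psi\times p_j)\cdot W_j\chi\bigr]\le2r_+\mathcal C.$$

*Coplanar bound.* Put $d_j=-W_j^\top e$. The definition of $\mathcal C$ gives $\|d_0\pm d_1\|\le\mathcal C$. Since $e\cdot p_j=0$, the component of (7) along $e$ is
$$\|\Delta h\|=d_0\cdot p_0+d_1\cdot p_1=\tfrac12(d_0+d_1)\cdot(p_0+p_1)+\tfrac12(d_0-d_1)\cdot(p_0-p_1). \tag{10}$$
The Cauchy–Schwarz inequality now gives (9). ∎

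**Remark 1 (Role of the tidal term).** In a uniform field, direct integration gives
$$K_v\psi=\psi\times(v_1-v_0-gT),\qquad K_p\psi=\psi\times(p_1-p_0-v_0T-\tfrac12gT^2).$$
The coupling is then fixed by the boundary data, and it vanishes only if the transfer could have been coasted. Any freedom to alter $K$ must therefore come from the gravity gradient. The next section shows that this freedom is as large as symplecticity permits.

## 4. Realization of Transition Matrices and Tensors

### 4.1. The Control System on Jets

The $k$-jet of a centered map is its Taylor polynomial of degree $k$, that is, the transition matrix and the state transition tensors through order $k$. The $k$-jets of symplectic maps fixing the origin form a Lie group $\mathcal G_k$, with $\mathcal G_1=\mathrm{Sp}(6,\mathbb R)$.

We use three standard facts about this group; see [11] for the Lie-algebraic description of symplectic jets.

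- Its Lie algebra is $\mathcal P_2\oplus\dots\oplus\mathcal P_{k+1}$ under the truncated Poisson bracket.
- Each $\mathcal P_j$ is irreducible under $\mathcal P_2\cong\mathfrak{sp}(6,\mathbb R)$, being a symmetric power of the defining representation.
- For $k\ge2$, the kernel of $\mathcal G_k\to\mathcal G_{k-1}$ consists of the jets $y+X_H(y)$ with $H\in\mathcal P_{k+1}$, where $X_H$ is the Hamiltonian vector field. It is isomorphic to the additive group $\mathcal P_{k+1}$ and commutes with every jet whose linear part is $I$.

Under (1), the deviation $y=(\rho,w)$ from the arc follows the Hamiltonian $H_{\bar p(t)}$, where
$$H_q(\rho,w)=\tfrac12\|w\|^2+\sum_{j\ge2}U_j(q;\rho),\qquad U_j(q;\rho)=\tfrac1{j!}D^jU(q)[\rho,\dots,\rho].$$
Truncate $H_q$ at degree $k+1$, and let $\widehat H_q$ be the corresponding right-invariant vector field on $\mathcal G_k$. The reference state and the jet $\gamma$ then obey
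$$\dot p=v,\qquad\dot v=g(p)+u,\qquad\dot\gamma=\widehat H_p(\gamma),\qquad\|u\|\le a_{\max}. \tag{11}$$

**Lemma 2 (Joining states; cf. [8]).** *Any state of $\mathcal U$ can be joined to any other by an admissible arc. If an admissible arc has $\sup\|u\|<a_{\max}$, then all sufficiently close pairs of end states are joined by admissible arcs with nearby transition matrices.*

*Proof.* For the second claim, add to $\bar p(t)$ the cubic polynomial that produces the required change of end states, and define $u=\ddot p-g(p)$. The perturbation is small in $C^2$, so the new arc is admissible and its transition matrix is close to the old one.

Applied to one coasting revolution, this shows that every state has a neighborhood in which any two states are joined in both directions. Connectedness of $\mathcal U$ gives the first claim. ∎

**Lemma 3 (Rank condition).** *The vector fields of (11) and their iterated brackets span the tangent space of $\mathcal U\times\mathcal G_k$ at every point.*

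*Proof.* *Reduction to the fiber.* Consider combinations of iterated brackets with smooth coefficients. They are closed under brackets and have the same pointwise span as the brackets themselves. They include the drift, the fields $\partial_{v_i}$, and the fields $\partial_{p_i}$ obtained by bracketing $\partial_{v_i}$ with the drift. Hence they include $\widehat H_p$, all its derivatives in $p$, and all brackets of these.

It therefore suffices to show that the derivatives of $H_q$ at $q=p$, of all orders including zero, generate the Lie algebra of $\mathcal G_k$. Let $\mathfrak l$ be the algebra they generate.

*Separation of degrees.* A linear functional that annihilates all these derivatives annihilates $H_q$ for every $q\ne0$, by analyticity. Thus $\mathfrak l$ contains every $H_q$. For $\lambda>0$,
$$H_{\lambda q}=\tfrac12\|w\|^2+\sum_{j=2}^{k+1}\lambda^{-j-1}U_j(q;\rho).$$
Varying $\lambda$ shows that $\mathfrak l$ contains $\frac12\|w\|^2$ and each $U_j(q;\cdot)$ separately.

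*Quadratic terms.* The tidal tensors are multiples of $3\hat q\hat q^\top-I$, where $\hat q=q/\|q\|$, and these span the trace-free symmetric matrices. So $\rho^\top S\rho\in\mathfrak l$ for every trace-free symmetric $S$. For any symmetric $S$ and $S'$,
$$\begin{aligned}
\{\rho^\top S\rho,\tfrac12\|w\|^2\}&=2\rho^\top Sw, & \{\rho^\top Sw,\tfrac12\|w\|^2\}&=w^\top Sw,\\
\{\rho^\top S\rho,\rho^\top Sw\}&=2\rho^\top S^2\rho, & \{\rho^\top S\rho,w^\top S'w\}&=4\rho^\top SS'w.
\end{aligned}$$
Since $\operatorname{tr}S^2>0$ for $S\ne0$, the left column yields every quadratic form in $\rho$. The top row then yields every quadratic form in $w$. Products $SS'$ span all matrices, so the last identity yields every mixed form. Hence $\mathcal P_2\subset\mathfrak l$.

*Higher terms.* Taking $\rho$ parallel to $q$ shows that $U_j(q;\cdot)\ne0$. Irreducibility then gives $\mathcal P_j\subset\mathfrak l$ for $3\le j\le k+1$. ∎

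The rank condition alone does not give controllability, because coasting shears neighboring orbits apart and cannot be run backward. As in other symplectic control problems [10,12], the remedy is a recurrent motion. A circular orbit with slight inward thrust provides one.

**Lemma 4 (An elliptic loop).** *There is an admissible loop with $\sup\|u\|<a_{\max}$ whose transition matrix has six distinct eigenvalues on the unit circle.*

The calculation is in Appendix A.

### 4.2. Exact Realization

**Theorem 2 (Realization of symplectic jets).** *Let $x_0,x_1\in\mathcal U$ and $k\ge1$. Let $\Gamma$ be a smooth symplectic map defined near $x_0$ with $\Gamma(x_0)=x_1$. Then some admissible arc from $x_0$ to $x_1$ satisfies*
$$F(x)=\Gamma(x)+O(\|x-x_0\|^{k+1}).$$
*In particular, every matrix in $\mathrm{Sp}(6,\mathbb R)$ is the transition matrix of such an arc.*

*Proof.* Let $x_*$ be the base point of the loop of Lemma 4. Let $\mathcal S_k\subset\mathcal G_k$ be the semigroup of jets of admissible loops at $x_*$. It suffices to prove $\mathcal S_k=\mathcal G_k$, because a loop can be inserted between fixed arcs from $x_0$ to $x_*$ and from $x_*$ to $x_1$.

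*Interior points.* Krener's theorem [13, Thm. 8.1] states that, under the rank condition, every point lies in the closure of the interior of its reachable set. Apply it to (11) at $(x_*,\mathrm{id})$. We obtain a state $x'$ arbitrarily near $x_*$ and a nonempty open set of jets arbitrarily near the identity, all realized by admissible arcs from $x_*$ to $x'$.

Return from $x'$ to $x_*$ along a perturbation of the elliptic loop, using Lemma 2. It follows that $\mathcal S_k$ has interior points whose linear parts are arbitrarily close to the matrix of Lemma 4.

*Order one.* The symplectic matrices with six distinct eigenvalues on the unit circle form an open set. Each is symplectically conjugate to a product of three plane rotations, so matrices of finite order are dense in this set. The interior of $\mathcal S_1$ therefore contains a matrix of finite order, and hence contains $I$. A semigroup containing a neighborhood of the identity in a connected group is the whole group. Thus $\mathcal S_1=\mathcal G_1$.

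*Inductive step.* Let $k\ge2$ and assume $\mathcal S_{k-1}=\mathcal G_{k-1}$. Let $V\cong\mathcal P_{k+1}$ be the kernel of $\mathcal G_k\to\mathcal G_{k-1}$, and put $A=\mathcal S_k\cap V$, written additively. It is enough to show $A=V$. We use a half-space argument of the kind familiar in the theory of Lie semigroups [14].

Multiply an interior point of $\mathcal S_k$ by an element of $\mathcal S_k$ with the inverse $(k-1)$-jet. The product lies in $V$ and is interior to $\mathcal S_k$. So $A$ contains an open ball of $V$, with center $c$, say.

We claim that a linear functional $\ell$ with $\ell\ge0$ on $A$ must vanish.

For $k=2$, choose $\alpha\in\mathcal S_2$ with linear part $-I$. Conjugation by $\alpha$ acts as $-1$ on $V=\mathcal P_3$, and $z=\alpha^2$ belongs to $V$. For $a\in A$ and $N\ge1$, the product $\alpha a^N\alpha$ is the element $z-Na$ of $A$. Letting $N\to\infty$ gives $\ell(a)\le0$. Thus $\ell$ vanishes on $A$, which contains a ball, and so $\ell=0$.

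For $k\ge3$, take $f\in\mathcal P_3$ and $f'\in\mathcal P_k$. By the inductive hypothesis, $\mathcal S_k$ contains elements
$$\alpha_1=e^{f}z_1,\quad\alpha_2=e^{f'}z_2,\quad\alpha_3=e^{-f}z_3,\quad\alpha_4=e^{-f'}z_4,\qquad z_i\in V.$$
The $z_i$ and the bracket $\{f,f'\}\in V$ commute with all these factors. Therefore $\alpha_1^N\alpha_2^N\alpha_3^N\alpha_4^N$ is the element
$$\pm N^2\{f,f'\}+N(z_1+z_2+z_3+z_4)$$
of $A$, with a sign fixed by convention. Letting $N\to\infty$, and repeating with $-f$, gives $\ell(\{f,f'\})=0$. These brackets span a nonzero $\mathcal P_2$-invariant subspace of $V$, hence all of $V$. This proves the claim.

The convex cone generated by $A$ thus lies in no closed half-space, so it equals $V$. Write $-c=\sum_it_ia_i$ with $t_i>0$ and $a_i\in A$. Add $\sum_i\lceil Nt_i\rceil a_i$ to the $N$-fold sum of the ball about $c$. The result is a ball in $A$ whose center stays bounded and whose radius is proportional to $N$. Hence $A=V$. ∎

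## 5. Cancellation and the Sharp Cost Floor

### 5.1. Transfers That Preserve Angular Momentum

**Theorem 3 (Cancellation criterion).** *For $x_0,x_1\in\mathcal U$, the following are equivalent.*

*(a) $\Delta h=0$.*

*(b) Some admissible arc from $x_0$ to $x_1$ has $K=0$, that is, $\Phi_{pR}=\Phi_{vR}=0$.*

*(c) For every $k\ge1$, some admissible arc from $x_0$ to $x_1$ has $E(\psi)=O(\theta^{k+1})$.*

*Proof.* Statement (c) implies (b) by (3), and (b) implies (a) by Theorem 1.

Assume (a). Then $(p_0,v_0)$ and $(p_1,v_1)$ are bases of the same plane with the same oriented area. Hence $x_1=\Gamma x_0$ for a linear map
$$\Gamma(p,v)=(c_{11}p+c_{12}v,\ c_{21}p+c_{22}v),\qquad c_{11}c_{22}-c_{12}c_{21}=1.$$
This map is symplectic and commutes with every rotation. Realize its $k$-jet at $x_0$ by Theorem 2. Then
$$QF\bigl(Q^{-1}(x_0+y)\bigr)=x_1+\Gamma y+O\bigl((\|y\|+\theta)^{k+1}\bigr),$$
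and setting $y=0$ gives (c). ∎

**Remark 2 (Which maneuvers qualify).** Rephasing, rotation of the line of apsides, and changes of eccentricity at fixed semilatus rectum, all within a fixed oriented plane, have $\Delta h=0$. So does any arc flown with purely radial thrust. Plane changes and transfers between circular orbits of different radii do not. The coupling ratio $\kappa$ of [1] depends on the thrust through its magnitude only, and so does not separate these cases.

### 5.2. Transfers That Change Angular Momentum

**Theorem 4 (Sharp floor).** *Let $x_0,x_1\in\mathcal U$ have linearly independent positions. Consider all admissible arcs from $x_0$ to $x_1$ with $M_{pv}$ invertible. Their gain pairs $(W_0,W_1)$ are dense in the affine space defined by (7). Consequently,*
$$\inf_{\rm arcs}\mathcal C=\min\bigl\{\mathcal C(W_0,W_1):W_0^\sharp p_0+W_1^\sharp p_1=\Delta h\bigr\}\in\Bigl[\frac{\|\Delta h\|}{2r_+},\ \frac{\|\Delta h\|}{r_+}\Bigr]. \tag{12}$$
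*If $p_0$ and $p_1$ are perpendicular to $\Delta h$, the infimum equals $\mathcal C_\star$.*

*Proof.* *Density.* Let $(W_0,W_1)$ satisfy (7). Put $Y_0=Z_0-BW_0$ and $Y_1=Z_1+BW_1$. From their position and velocity rows, form the $6\times3$ matrices
$$P=\begin{bmatrix}Y_{0p}\\Y_{1p}\end{bmatrix},\qquad L=\begin{bmatrix}-Y_{0v}\\Y_{1v}\end{bmatrix}.$$
The map $P\psi=(\psi\times p_0,\psi\times p_1)$ is injective; let $P^+$ be a left inverse. By Lemma 1 and (7),
$$\psi^\top(P^\top L-L^\top P)\chi=\sigma(Y_1\psi,Y_1\chi)-\sigma(Y_0\psi,Y_0\chi)=0.$$
It follows that the matrix
$$\mathsf H=LP^++(LP^+)^\top-(P^+)^\top P^\top LP^+$$
is symmetric and satisfies $\mathsf HP=L$.

Choose a symmetric $\mathsf H'$ arbitrarily close to $\mathsf H$ whose upper right $3\times3$ block $\mathsf H'_{01}$ is invertible. The relation $(-w_0,w_1)=\mathsf H'(\rho_0,\rho_1)$ then defines a linear map $M:(\rho_0,w_0)\mapsto(\rho_1,w_1)$. It is symplectic because $\mathsf H'$ is symmetric, and $M_{pv}=-(\mathsf H'_{01})^{-1}$ is invertible. Theorem 2 realizes $M$ by an admissible arc.

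Define $W_0'$ and $W_1'$ by
$$\mathsf H'P=\begin{bmatrix}-Z_{0v}+W_0'\\Z_{1v}+W_1'\end{bmatrix}.$$
They satisfy (4), so they are the gains of this arc. They tend to $(W_0,W_1)$ as $\mathsf H'\to\mathsf H$. Since $\mathcal C$ is a norm on gain pairs, the equality in (12) follows.

*General bounds.* The lower bound is (8). For the upper bound, let $\hat p$ be the direction of the end position of radius $r_+$, and write $\Delta h=h_\parallel\hat p+h_\perp$ with $h_\perp\perp\hat p$. At that end take
$$W=\frac1{r_+}\Bigl[\frac{h_\parallel}2(I-\hat p\hat p^\top)-h_\perp\hat p^\top\Bigr],$$
and take the other gain to be zero. Then (7) holds. Moreover
$$r_+^2WW^\top=\tfrac14h_\parallel^2(I-\hat p\hat p^\top)+h_\perp h_\perp^\top$$
has norm at most $\|\Delta h\|^2$.

*Coplanar case.* If $\Delta h=0$, take both gains to be zero. Otherwise put $e=\Delta h/\|\Delta h\|$ and $W_j=-e\,d_j^\top$, where
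$$d_0\pm d_1=\mathcal C_\star\frac{p_0\pm p_1}{\|p_0\pm p_1\|}.$$
Both gains are trace-free, so $W_j^\sharp p_j=(d_j\cdot p_j)e$. The algebraic identity in (10) then verifies (7). Finally,
$$|d_0\cdot\psi|+|d_1\cdot\psi|=\max_\pm|(d_0\pm d_1)\cdot\psi|,$$
so this pair has cost $\mathcal C_\star$, which matches (9). ∎

## 6. Finite Attitude Errors

Theorems 1, 3 and 4 concern derivatives at zero offset. One might expect that, when $\Delta h\neq0$, the miss over a finite range of offsets also has a positive floor. This section shows that it does not if the apogee is unrestricted.

We use units in which $\mu=\|p_1\|=1$, and the Euclidean norm on $\mathbb R^6$. For an arc whose miss is defined on $\|\psi\|\le\theta_0$, put
$$\varepsilon=\max_{\|\psi\|\le\theta_0}\|E(\psi)\|,\qquad\Lambda=\max_{\|\psi\|\le\theta_0}\|DE(\psi)\|.$$

### 6.1. The Accuracy–Sensitivity Inequality

For a state $x$ and a unit vector $e$, define $\iota_x(\psi)=Q^{-1}x$ and $\zeta_e(\psi)=Q^{-1}e$. Let $dA$ be the area form of the unit sphere.

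**Lemma 5 (Symplectic area of a rotation orbit).** *We have $\|D\iota_x\|\le\|x\|$ and $\|D\zeta_e\|\le1$. If $h(x')-h(x)=d\neq0$ and $e=d/\|d\|$, then*
$$\iota_{x'}^*\sigma-\iota_x^*\sigma=\|d\|\,\zeta_e^*dA. \tag{13}$$

*Proof.* We have $dQ\,Q^{-1}=[J_\ell\,d\psi]_\times$, where the left Jacobian $J_\ell$ of $\mathrm{SO}(3)$ has norm one [1, Lemma 1]. Hence
$$d\iota_x=-Q^{-1}Z(x)J_\ell\,d\psi,\qquad d\zeta_e=-Q^{-1}\bigl((J_\ell\,d\psi)\times e\bigr),$$
which gives the two bounds.

Let $a$ and $b$ be the images of two tangent vectors under $J_\ell$. On this pair, $\iota_x^*\sigma$ equals $h(x)\cdot(a\times b)$ by Lemma 1. The form $\zeta_e^*dA$ equals $e\cdot\bigl((a\times e)\times(b\times e)\bigr)=e\cdot(a\times b)$. Subtraction gives (13). ∎

**Theorem 5 (Accuracy–sensitivity inequality).** *Let $0<\theta_0<\pi$. Every arc whose miss is defined on $\|\psi\|\le\theta_0$ satisfies*
$$\varepsilon\,\bigl(\Lambda+\varepsilon+2\|x_1\|\bigr)\ge\frac{2(1-\cos\theta_0)}{\theta_0}\,\|\Delta h\|. \tag{14}$$

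*Proof.* Assume $\Delta h\ne0$ and put $e=\Delta h/\|\Delta h\|$. The map $\zeta_e$ takes the disk $\mathbb D=\{\psi\perp e:\|\psi\|\le\theta_0\}$ diffeomorphically onto a spherical cap of area $2\pi(1-\cos\theta_0)$.

Put $\tilde E=Q^{-1}E$, so that $F\circ\iota_{x_0}=\iota_{x_1}+\tilde E$. The map $F$ preserves $\sigma$, and $\frac12\sigma(x,dx)$ is a primitive of $\sigma$. Stokes' theorem and one integration by parts give
$$\int_{\mathbb D}\bigl(\iota_{x_0}^*\sigma-\iota_{x_1}^*\sigma\bigr)=\oint_{\partial\mathbb D}\Bigl[\sigma(\tilde E,d\iota_{x_1})+\tfrac12\sigma(\tilde E,d\tilde E)\Bigr].$$
By (13), the left side has magnitude $2\pi(1-\cos\theta_0)\|\Delta h\|$. On the right, $\|\tilde E\|\le\varepsilon$, $\|D\tilde E\|\le\Lambda+\varepsilon$ and $\|D\iota_{x_1}\|\le\|x_1\|$. The boundary has length $2\pi\theta_0$, and (14) follows. ∎

### 6.2. Approximation on a Fixed Neighborhood

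Theorem 2 gives no control of the remainder on a neighborhood of fixed size. The next lemma controls it on shrinking neighborhoods. Its use of rescaled iterates follows an idea of Turaev [15], and it is proved in Appendix B. Here $\mathbb B_r$ is the open ball of radius $r$ about the origin of $\mathbb R^6$.

**Lemma 6 (Approximation at small scale).** *Let $\Theta$ be a symplectic diffeomorphism of $\mathbb R^6$ fixing the origin, and let $r,\tau>0$. For all sufficiently large $m$, with $\eta=2^{-m}$, there is an admissible arc from $x_0$ to $x_1$ whose centered map $l$ satisfies*
$$\|\eta^{-1}l(\eta\,\cdot)-\Theta\|_{C^1(\mathbb B_r)}<\tau.$$
*All its trajectories that start in $x_0+\mathbb B_{\eta r}$ stay in $\mathcal U$.*

To pass to a fixed scale, we carry the neighborhood to a high orbit, where it is small relative to the orbit. We apply Lemma 6 there and then return.

**Proposition 2 (Local approximation of symplectic maps).** *Let $r_{\max}=\infty$ and $x_0,x_1\in\mathcal U$. There is $\delta>0$ with the following property. Let $\Xi$ be a symplectic diffeomorphism of $\mathbb R^6$ with $\Xi(x_0)=x_1$. Let $\mathcal K\subset x_0+\mathbb B_\delta$ be compact with $\Xi(\mathcal K)\subset x_1+\mathbb B_\delta$. Then flow maps of admissible arcs from $x_0$ to $x_1$ approximate $\Xi$ and $D\Xi$ uniformly on $\mathcal K$ to any accuracy, and all trajectories from $\mathcal K$ can be kept in $\mathcal U$.*

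*Proof.* *Kepler scaling.* Put $\Sigma(p,v)=(16p,v/4)$. If $x(t)$ solves (1) with thrust $u(t)$, then $\Sigma x(t/64)$ solves it with thrust $u(t/64)/256$. Since $\Sigma\,\mathcal U\subset\mathcal U$, scaling preserves admissibility. It replaces a flow map $F$ by $\Sigma F\Sigma^{-1}$. Also $\Sigma^*\sigma=4\sigma$, so $\frac12\Sigma$ is symplectic.

By Theorem 2, choose an admissible arc from $x_0$ to $\Sigma x_0$ with transition matrix $\frac12\Sigma$, and one from $\Sigma x_1$ to $x_1$ with transition matrix $2\Sigma^{-1}$. Call their flow maps $F_0$ and $F_1$, and set
$$f_0(y)=\Sigma^{-1}F_0(x_0+y)-x_0,\qquad f_1(y)=\Sigma^{-1}F_1^{-1}(x_1+y)-x_1.$$
Both maps are analytic, have the form $y/2+O(\|y\|^2)$, and pull $\sigma$ back to $\sigma/4$.

*Convergence of the rescaled iterates.* Put $\phi_{j,m}=2^mf_j^m$, where $f_j^m$ is the $m$th iterate. We use Koenigs' classical linearization argument. On a small complex ball, $\|f_j(y)\|\le0.6\|y\|$ and $\|f_j(y)-y/2\|\le c\|y\|^2$. Therefore
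$$\|\phi_{j,m+1}(y)-\phi_{j,m}(y)\|\le2c\,(0.72)^m\|y\|^2.$$
On any smaller ball, $\phi_{j,m}$ thus converges with its derivatives to a map $\phi_j$. All these maps are symplectic, and they equal $y+O(\|y\|^2)$ uniformly in $m$.

Choose $\delta$ so small that on $\mathbb B_{3\delta}$ this convergence holds and all first derivatives are within $\frac12$ of $I$. The maps are then embeddings of $\mathbb B_{3\delta}$. For large $m$, $\phi_{1,m}^{-1}$ is defined on $\phi_1(\mathbb B_{2\delta})$, and it converges there to $\phi_1^{-1}$ in $C^1$.

Shrink $\delta$ further so that trajectories of the first arc starting in $x_0+\mathbb B_{3\delta}$, and trajectories of the second ending in $x_1+\mathbb B_{3\delta}$, stay in $\mathcal U$. This choice does not depend on $\Xi$.

*The concatenated arc.* Fly $m$ successively scaled copies of the first arc. Their total flow map is $\Sigma^m(\Sigma^{-1}F_0)^m$. Next fly the $m$-fold scaling of an arc from $x_0$ to $x_1$ with centered map $l$. Finally descend through $m$ scaled copies of the second arc, with total flow map $(F_1\Sigma)^m\Sigma^{-m}$. With $\eta=2^{-m}$, the centered map of the whole arc is
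$$f_1^{-m}\circ l\circ f_0^m=\phi_{1,m}^{-1}\circ\bigl[\eta^{-1}l(\eta\,\cdot)\bigr]\circ\phi_{0,m}. \tag{15}$$

*Choice of the middle arc.* The extension-after-restriction principle [16] states that a symplectic embedding of a ball into $\mathbb R^6$ agrees, on any smaller concentric ball, with a symplectic diffeomorphism of $\mathbb R^6$. Let $\tilde\phi_j$ be such an extension of $\phi_j$ from $\mathbb B_{2\delta}$. Put $\Xi_c(y)=\Xi(x_0+y)-x_1$, and apply Lemma 6 with $r=3\delta$ to
$$\Theta=\tilde\phi_1\circ\Xi_c\circ\tilde\phi_0^{-1}.$$
The set $\Theta(\phi_0(\mathcal K-x_0))$ is a compact subset of $\phi_1(\mathbb B_\delta)$. For small $\tau$ and then large $m$, the map (15) is therefore defined near $\mathcal K-x_0$. On that set it is as close as desired to $\Xi_c$, together with its derivative.

The middle trajectories stay in $\mathcal U$ by Lemma 6 and scaling. The ascending and descending ones do so because $f_0$ and $f_1$ map $\mathbb B_{3\delta}$ into itself. ∎

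### 6.3. Uniformly Small Miss

It remains to find a symplectic map that carries $Q^{-1}x_0$ close to $Q^{-1}x_1$ for all small offsets. By (13), the two families enclose different symplectic areas. The difference can be stored in a small, rapid oscillation of the radius and radial velocity. This is a Nash twist [17], in the spirit of the $h$-principle for symplectic embeddings [18]. Appendix C gives the explicit construction.

**Lemma 7 (Twisting a rotation orbit).** *There is an absolute constant $c_0$ with the following property. Let $\Delta h\ne0$ and $0<\theta_0\le1$. For all sufficiently large $N$, there is a symplectic diffeomorphism $\Xi_N$ of $\mathbb R^6$ with $\Xi_N(x_0)=x_1$ such that $E_N(\psi)=Q\,\Xi_N(Q^{-1}x_0)-x_1$ satisfies*
$$\|E_N\|\le c_0\sqrt{\theta_0\|\Delta h\|/N},\qquad\|DE_N\|\le c_0\sqrt{N\theta_0\|\Delta h\|}\qquad\text{on }\|\psi\|\le\theta_0.$$

**Theorem 6 (Uniform compensation of unknown offsets).** *Let $r_{\max}=\infty$ and $x_0,x_1\in\mathcal U$. There is $\theta_0\in(0,1]$, depending only on the end states, $a_{\max}$ and $r_{\min}$, for which admissible arcs from $x_0$ to $x_1$ achieve arbitrarily small $\varepsilon$. On these arcs, every deputy that starts at $x_0$ with $\theta\le\theta_0$ stays in $\mathcal U$.*

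*If $\Delta h=0$, then $\Lambda$ can be made arbitrarily small at the same time. If $\Delta h\neq0$, the arcs can be chosen so that*
$$\varepsilon\Lambda\le4c_0^2\,\theta_0\|\Delta h\|. \tag{16}$$

*Proof.* Take $\delta$ from Proposition 2, and choose $\theta_0\le1$ with $\theta_0\max(\|x_0\|,\|x_1\|)<\delta$. Let $\mathcal K=\{Q^{-1}x_0:\theta\le\theta_0\}$. Since $\|Q^{-1}x-x\|\le\theta\|x\|$, we have $\mathcal K\subset x_0+\mathbb B_\delta$.

If $\Delta h=0$, apply Proposition 2 to the linear map $\Gamma$ from the proof of Theorem 3. It sends $Q^{-1}x_0$ to $Q^{-1}x_1\in x_1+\mathbb B_\delta$. By (3), both $E$ and $DE$ can be made arbitrarily small.

If $\Delta h\neq0$, then $\Xi_N(\mathcal K)\subset x_1+\mathbb B_\delta$ for large $N$. Approximate $\Xi_N$ closely enough that $\varepsilon$ and $\Lambda$ are at most twice the bounds of Lemma 7. This gives (16), and $\varepsilon\to0$ as $N\to\infty$.

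In both cases, each deputy trajectory is a rotation of a trajectory from $\mathcal K$, and so it stays in $\mathcal U$. ∎

**Remark 3 (Sharpness and the linear regime).** Let $\Delta h\ne0$ and $\theta_0\le1$. Along any sequence of arcs with $\varepsilon\to0$, inequality (14) gives $\liminf\varepsilon\Lambda\ge0.9\,\theta_0\|\Delta h\|$. Hence (16) is optimal up to an absolute constant. There is no conflict with Theorem 1: on the arcs constructed here the miss is small but oscillates rapidly in $\psi$, so the linear term $K\psi$ describes it only very near zero offset.

## 7. Worked Examples

Both examples are closed-form calculations.

### 7.1. Transfer from Low Earth Orbit to Geosynchronous Orbit

Take coplanar prograde circular orbits of radii $r_0=6878$ km and $r_1=42164$ km, with $\mu=398600$ km³/s². Then $\|\Delta h\|\approx77280$ km²/s. For any end positions,
$$2r_1\le\|p_0+p_1\|+\|p_0-p_1\|\le2\sqrt{r_0^2+r_1^2}.$$
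Thus $\mathcal C_\star$ lies between $1.80$ and $1.84$ km/s per radian.

On every reference arc for which it is defined, the linearized two-impulse correction therefore costs at least $31.5$ m/s per degree of offset about the worst axis. This holds at any thrust level and for any flight time. For noncollinear end positions, Theorem 4 shows that some admissible arc brings the cost below $32.1$ m/s per degree.

### 7.2. A Composite Eccentricity Maneuver

For small maneuvers, cancellation can be quick and inexpensive. We work in the Hill–Clohessy–Wiltshire approximation about a circular orbit of mean motion $n$, with impulsive burns. An impulse with radial, along-track and normal components $(u_R,u_T,u_N)$ produces, after an orbital angle $s$, the displacement
$$\tfrac1n\bigl(u_R\sin s+2u_T(1-\cos s),\ \ -2u_R(1-\cos s)+u_T(4\sin s-3s),\ \ u_N\sin s\bigr). \tag{17}$$

Let $e_1,e_2,e_3$ be the inertially fixed radial, along-track and normal directions at orbital angle $\nu=0$. Apply impulses $c_k\,\Delta v\,e_1$ at $\nu_k=k\pi/2$, where
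$$(c_0,\dots,c_5)=\tfrac1{12}(-1,\,2,\,-2,\,4,\,-1,\,2).$$
The polynomial $\sum_kc_kz^k=(2z-1)(1+z^2)^2/12$ has double zeros at $\pm i$. For any common inertial burn direction, the constant, secular and out-of-plane terms of (17) therefore sum to zero after the last burn.

Let $c_{\rm e}=-\frac13$ and $c_{\rm o}=\frac23$ be the sums of the even- and odd-indexed coefficients. In units of $\Delta v/n$, the remaining radial displacement is
$$(c_{\rm e}+2c_{\rm o})\sin\nu=\sin\nu\quad\text{for direction }e_1,\qquad-(2c_{\rm e}+c_{\rm o})\cos\nu=0\quad\text{for direction }e_2.$$
In each case the along-track displacement is twice the $\nu$-derivative of the radial one.

The sequence thus creates the same eccentricity as a single radial burn $\Delta v$, at the same cost, since $\sum_k|c_k|=1$. An offset $Q$ only multiplies the final relative orbit by $e_1^\top Qe_1$. Within this approximation the relative error is at most $\theta^2/2$ about every axis, whereas the single burn has a first-order error.

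## 8. Conclusions

For matched inputs in point-mass gravity, with elliptic end states and free flight time, a change in orbital angular momentum is the only obstruction to removing the attitude–translation coupling by steering. If $\Delta h=0$, arbitrarily weak thrust cancels the coupling to any finite order. If $\Delta h\ne0$, the sum rule forces a positive linearized two-impulse cost, and it determines the infimum of that cost for noncollinear end positions. With unrestricted apogee, the nonlinear miss can nevertheless be made arbitrarily small on a fixed small ball of offsets, at the price of reciprocal growth in sensitivity.

The lower bounds hold at every thrust level and for every flight time. The general constructions are existence results and give no bound on flight time or reference propellant. Theorem 6 also uses increasingly high orbits and gives no numerical value for $\theta_0$. It remains open whether that theorem holds under a finite apogee limit, and how closely the floor can be approached on a fixed propellant budget. Zonal harmonics break part of the rotational symmetry behind (2) and need a separate analysis.

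## Appendix A. Multipliers of the Forced Circular Orbit

This appendix proves Lemma 4. Choose $r\in(r_{\min},r_{\max})$ and a small $\beta>0$, and define $\Omega$ by $\mu/r^3=(1-\beta)\Omega^2$. Uniform motion on the circle of radius $r$ at rate $\Omega$ requires an inward thrust $\beta\Omega^2r$. For small $\beta$, one revolution is an admissible loop with thrust below $a_{\max}$.

In the rotating frame, with time measured in units of $1/\Omega$, the variational equations of (1) are
$$\rho_1''-2\rho_2'-(3-2\beta)\rho_1=0,\qquad\rho_2''+2\rho_1'-\beta\rho_2=0,\qquad\rho_3''+(1-\beta)\rho_3=0.$$
The in-plane frequencies satisfy $\omega^4-(1+\beta)\omega^2+\beta(3-2\beta)=0$. For small $\beta$, all three frequencies are real, with
$$\omega_1=\sqrt{3\beta}\,\bigl(1+O(\beta)\bigr),\qquad\omega_2=1-\beta+O(\beta^2),\qquad\omega_3=1-\tfrac12\beta+O(\beta^2).$$
The frame returns to itself after one revolution. The eigenvalues of $M$ are therefore $e^{\pm2\pi i\omega_j}$, and these are distinct for small $\beta>0$. ∎

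## Appendix B. Approximation by Rescaled Arcs

This appendix proves Lemma 6.

*Reduction to polynomial flows.* Write $\Theta=A\circ\Theta'$ with $A=D\Theta(0)$. The maps $\Theta'_s(y)=\Theta'(sy)/s$ extend smoothly to $s=0$ and join the identity to $\Theta'$. Each is symplectic and tangent to the identity at the origin. The path is therefore generated by a smooth time-dependent Hamiltonian that is $O(\|y\|^3)$.

Take a ball containing a neighborhood of all trajectories from $\overline{\mathbb B}_r$. On it, approximate this Hamiltonian in $C^2$, uniformly in $s$, by one that is polynomial in $y$ and piecewise constant in $s$. The terms of degree at most two in the approximation are small and may be deleted.

By continuous dependence for the flow and its variational equation, $\Theta'$ is approximated in $C^1(\mathbb B_r)$ by a finite composition of time-one flows of polynomials
$$H=H^{(3)}+\dots+H^{(d)},\qquad H^{(j)}\in\mathcal P_j.$$
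Each flow exists on a neighborhood of the compact set where it is used. Fix such a composition which, followed by $A$, is within $\tau/2$ of $\Theta$.

*Realization of one flow.* By Theorem 2, for each $j\ge3$ there is an admissible loop at $x_0$ with centered map $y+X_{H^{(j)}}(y)+O(\|y\|^j)$. This loop does not depend on $\eta$. After rescaling by $\eta$, its map is
$$y+\eta^{j-2}X_{H^{(j)}}(y)+O(\eta^{j-1}).$$
Here and below, remainders are measured in $C^1$ on bounded sets.

Fly this loop $\eta^{3-j}$ times, which is an integer number of times. The rescaled map becomes $y+\eta X_{H^{(j)}}(y)+O(\eta^2)$. Doing so for $j=3,\dots,d$ in turn gives $y+\eta X_H(y)+O(\eta^2)$. Up to $O(\eta^2)$, this is an Euler step for the flow of $H$ and for its variational equation. By the discrete Gronwall inequality, $\eta^{-1}$ repetitions converge in $C^1$ to the time-one flow as $\eta\to0$.

*Assembly.* Concatenate these loops for the finitely many polynomials. Finish with an arc from $x_0$ to $x_1$ that has transition matrix $A$; its rescaled map is $A+O(\eta)$. For large $m$, the total error is below $\tau$.

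Only finitely many distinct arcs are used, and each has compact image in the open set $\mathcal U$. Every trajectory from $x_0+\mathbb B_{\eta r}$ enters each arc within $O(\eta)$ of that arc's initial state. For large $m$, these trajectories therefore stay in $\mathcal U$. ∎

## Appendix C. Construction of the Twist

This appendix proves Lemma 7.

*A path of states.* Choose a smooth path $d_s\ne0$, $0\le s\le1$, with $d_1=\Delta h$ and $h(x_0)+s^2d_s\ne0$. The constant path works unless $h(x_1)$ is a negative multiple of $h(x_0)$. In that case, add $(1-s)$ times a nonzero vector perpendicular to $h(x_0)$.

Over $\mathbb R^3\setminus\{0\}$, the map $h$ is a fiber bundle with connected fiber $\mathrm{SL}(2,\mathbb R)$. Hence there is a smooth path $x_s$ from $x_0$ to $x_1$ with $h(x_s)=h(x_0)+s^2d_s$. This auxiliary path need not lie in $\mathcal U$.

*Radial shifts.* Write a state as $p=r\hat r$ and $v=v_r\hat r+(h\times\hat r)/r$. Let $\mathcal R(x;a,b)$ be the state obtained by replacing $(r,v_r)$ with $(r+a,v_r+b)$, keeping $\hat r$ and $h$ fixed. We have
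$$v\cdot dp=v_r\,dr+(h\times\hat r)\cdot d\hat r,\qquad\sigma=-d(v\cdot dp).$$
For any functions $a(\psi)$ and $b(\psi)$ with $r+a>0$, the map $\jmath(\psi)=Q^{-1}\mathcal R(x;a(\psi),b(\psi))$ therefore satisfies
$$\jmath^*\sigma=\iota_x^*\sigma+da\wedge db. \tag{C.1}$$
If $h(x)\ne0$, it is an embedding of the ball $\|\psi\|\le\theta_0$, because the directions of the position and angular momentum of $\jmath(\psi)$ determine $Q$ smoothly.

*The oscillation.* Complete $e_s=d_s/\|d_s\|$ to a smooth right-handed orthonormal frame $(e_s,e_s',e_s'')$. Define $\lambda_s(\psi)\in(-\pi/2,\pi/2)$ and $z_s(\psi)$ by
$$\zeta_{e_s}(\psi)=\sqrt{1-z_s^2}\,\bigl(e_s\cos\lambda_s+e_s'\sin\lambda_s\bigr)+z_se_s''.$$
On $\|\psi\|\le\theta_0\le1$ these functions are smooth, and they vanish at $\psi=0$. They satisfy
$$|z_s|\le\theta_0,\qquad\|\nabla z_s\|\le1,\qquad\|\nabla\lambda_s\|\le1/\cos1,\qquad\zeta_{e_s}^*dA=d\lambda_s\wedge dz_s.$$
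Put
$$a_s+ib_s=s\sqrt{\frac{2\|d_s\|}{N}}\Bigl(\sqrt{z_s+2\theta_0}\;e^{iN\lambda_s}-\sqrt{2\theta_0}\Bigr). \tag{C.2}$$
The polar-coordinate formula for area gives
$$da_s\wedge db_s=s^2\|d_s\|\,dz_s\wedge d\lambda_s=-s^2\|d_s\|\,\zeta_{e_s}^*dA.$$
For large $N$, the maps $\jmath_s(\psi)=Q^{-1}\mathcal R(x_s;a_s,b_s)$ form a smooth family of embeddings, with $\jmath_0=\iota_{x_0}$ and $\jmath_1(0)=x_1$. By (13) and (C.1), $\jmath_s^*\sigma=\iota_{x_0}^*\sigma$ for every $s$.

*Extension to phase space.* These formulas also hold on a slightly larger ball of offsets. Consider the covector field $\alpha_s=\sigma(\partial_s\jmath_s,\cdot)$ along $\jmath_s$. Its pullback is closed, since its exterior derivative is $\partial_s(\jmath_s^*\sigma)=0$. The pullback therefore has a primitive on the ball, depending smoothly on $s$.

Extend this primitive to a tubular neighborhood of the image, with normal derivatives prescribed by $\alpha_s$. Cut it off outside a neighborhood of the image of $\|\psi\|\le\theta_0$. The result is a compactly supported Hamiltonian whose differential along that image is $\alpha_s$. Its vector field there is $\partial_s\jmath_s$. Its time-one map $\Xi_N$ consequently satisfies $\Xi_N\circ\iota_{x_0}=\jmath_1$.

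*Estimates.* We now have $E_N=\mathcal R(x_1;a_1,b_1)-x_1$. In the chosen units, $\|p_1\|=1$, and $\|h(x_1)\|<\sqrt2$ because $x_1$ is elliptic. The derivative of $\mathcal R(x_1;a,b)$ in $(a,b)$ is therefore bounded by an absolute constant for $|a|\le\frac12$. From (C.2),
$$|a_1+ib_1|\le(\sqrt3+\sqrt2)\sqrt{\frac{2\theta_0\|\Delta h\|}N},$$
$$\|D(a_1+ib_1)\|\le\sqrt{\frac{2\|\Delta h\|}N}\Bigl(\frac1{2\sqrt{\theta_0}}+\frac{N\sqrt{3\theta_0}}{\cos1}\Bigr).$$
Taking $N\ge1/\theta_0$, and large enough that $|a_1|\le\frac12$, gives both bounds of Lemma 7. ∎
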